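# Sparse Cauchy Transforms: Linear Dimension with a Constant Number of Nonzeros per Column

Claude

*Autonomous unpublished manuscript*

## Abstract

We give oblivious embeddings of $d$-dimensional subspaces of $\ell_1^n$ that have $O(d)$ rows, distortion $O(d)$, and two nonzero entries per column. The Fast Cauchy Transform of Clarkson et al. has $O(d\log d)$ rows and distortion $O(d^{2+\eta})$, and it takes $O(nd\log d)$ time to apply. At that dimension, the later construction of Wang and Woodruff has distortion $O(d\log d)$ and $O(\log d)$ nonzeros per column.

Two nonzeros is the minimum, since one nonzero per column forces $\Omega(d^2)$ rows. We match that bound too, with distortion $O(d/\log d)$. Both results extend to $\ell_p$ for $1<p<2$, which answers a question of Wang and Woodruff.

With four nonzeros per column and $O(d)$ rows we prove a stronger guarantee. The map shrinks no vector of the given subspace, yet it stretches any fixed $j$-dimensional subspace by only $O(j+\log d)$. Solving $\ell_1$ regression in this sketch therefore gives an $O(\log d)$-approximation. The proofs use a double-sampling argument for hashing matrices, an exhaustion argument from factorization theory, and a process that merges rows at random.

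## 1 Introduction

A subspace embedding replaces a tall matrix by a short one with roughly the same geometry. When the embedding is linear and chosen without looking at the input, it can be maintained under arbitrary updates to the input and summed across machines.

**Definition 1.** A random matrix $\Pi$ with $n$ columns is an *oblivious $\ell_p$ subspace embedding*, with distortion $\kappa$ and failure probability $\delta$, if for each fixed $A\in\mathbb R^{n\times d}$, with probability at least $1-\delta$,
$$\|Ax\|_p\le\|\Pi Ax\|_p\le\kappa\|Ax\|_p\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$

The parameters of interest are the number of rows, the distortion, and the number $s$ of nonzeros per column. Forming $\Pi A$ takes at most $s\cdot\mathrm{nnz}(A)$ multiply-adds, where $\mathrm{nnz}$ counts nonzero entries. Changing one entry of $A$ changes at most $s$ entries of $\Pi A$.

For $p=1$, Sohler and Woodruff [17] used a dense matrix of Cauchy variables. Clarkson, Drineas, Magdon-Ismail, Mahoney, Meng and Woodruff [5] introduced the Fast Cauchy Transform (FCT), which is quicker to apply but has larger distortion. Sparse constructions followed, due to Meng and Mahoney [13], Woodruff and Zhang [22], and Wang and Woodruff [20]. The table compares these results with ours for constant $\delta$. Here $\eta>0$ is a small constant, and the FCT bounds assume $\log n<d$.

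| Source | Rows | Nonzeros per column | Distortion |
|---|---|---|---|
| [17] | $O(d\log d)$ | dense | $O(d\log d)$ |
| FCT [5] | $O(d\log d)$ | dense; time $O(nd\log d)$ | $O(d^{2+\eta})$ |
| [13] | $\tilde O(d^5)$ | 1 | $\tilde O(d^3)$ |
| [22] | $\tilde O(d)$ | $\mathrm{polylog}(d)$ | $\tilde O(d^2)$ |
| [20] | $O(d\log d)$ | $O(\log d)$ | $O(d\log d)$ |
| [20] | $O(d^{1+\eta})$ | $O(1/\eta)$ | $O(d/\eta)$ |
| [20] | $O(d^2)$ | 2 | $O(d)$ |
| [20] | $\tilde O(d^4)$ | 1 | $\tilde O(d)$ |
| **Theorem 1** | $O(d)$ | 4 | $O(d)$; stretch $O(j+\log d)$ in dimension $j$ |
| **Theorem 2** | $O(d)$ | 2 | $O(d)$ |
| **Theorem 2** | $O(d^2)$ | 1 | $O(d/\log d)$ |

For large $n$, every embedding with $r$ rows has distortion $\Omega(d/\log^2r)$ [20]. Distortion close to 1 is attainable with $\exp(\tilde O(d))$ rows [12].

Our main technical result is that constant column sparsity is compatible with $O(d)$ rows. We give two constructions.

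The first (Theorem 1) has four nonzeros per column, and its stretch depends on the dimension of the subspace being stretched. This is the property that regression needs. A typical column has norm $O(1)$, and still no vector of the subspace shrinks. The corresponding statement for $\ell_2$ is false. Under mild structural assumptions, Huang, Rudelson and Tikhomirov [7] rule out a constant lower bound in $\ell_2$ with constant sparsity and $O(d)$ rows. Beretta et al. [2] place the required sparsity at about $\sqrt{\log d}$.

The second construction (Theorem 2) has the least possible sparsity. With one nonzero per column, $\Omega(d^2)$ rows are needed even to preserve rank [15, proof of Theorem 16]. So for distortion $O(d)$ and large $n$, the optimal number of rows is $\Theta(d^2)$ when $s=1$, and $\Theta(d)$ for every $s\ge2$. Wang and Woodruff [20, Section 1.1] asked whether $s=1$, $O(d^2)$ rows and distortion $\tilde O(d^{1/p})$ can be achieved together. Theorems 2 and 3 show that they can, for all $1\le p<2$.

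Section 2 states the lemmas common to both constructions, and Section 3 presents the constructions. Section 4 gives applications, Section 5 treats $\ell_p$, and Section 6 concludes. The main proofs are in Appendices A–D.

## 2 Preliminaries

Logarithms are natural, and $1\le p<2$. For a vector $y$, let $y_1^*\ge y_2^*\ge\cdots$ be its sorted absolute values, and let $y_J$ be $y$ with the coordinates outside $J$ set to zero. Put
$$N(y)=\#\{i:|y_i|\ge1\}.$$
We write $L$ for the column space of $A$. By enlarging $L$, and padding with zero coordinates if necessary, we may assume $\dim L=d$.

**Hashing Matrices.** Let $\theta$ be a probability vector on $[r]$ and let $s\in\{1,2\}$. A matrix $B\sim\mathcal B(\theta,s)$ has $i$th column $\sum_{j\le s}\varepsilon_{ij}e_{h(i,j)}$. The rows $h(i,j)\sim\theta$ and the uniform signs $\varepsilon_{ij}$ are all independent. We call each pair $(i,j)$ a *slot* of column $i$.

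We call $\theta$ *balanced* if $\sum_b\theta_b^2\le12/r$ and $\max_b\theta_b\le4(\log r)/r$. The uniform vector is balanced.

**Floored Cauchy Matrices.** Let $\gamma_1,\dots,\gamma_n$ be absolute values of independent standard Cauchy variables, independent of $B$. Their density is at most $1/x^2$, and $\Pr[\gamma_i\ge x]\ge1/(2x)$ for $x\ge1$. Given a *floor* $F\ge1$, let $C$ be diagonal with
$$C_{ii}=\max(F,\gamma_i)^{1/p}.$$
Products of the form $BC$ appear in [5, 13], and a constant floor is used in [20].

**A Counting Lemma.** Define the deterministic function $\mu(y)=\sum_i\Pr[|C_{ii}y_i|\ge1]$. The next lemma says that many large coordinates produce many large rows, uniformly over a subspace. It puts no bound on $\|y\|_p$, which will be essential.

**Lemma 1 (Counting Lemma).** *There are absolute constants $\alpha\in(0,1)$ and $c_0,c_1\ge2$ with the following property. Let $k>d$ and $r\ge c_0k$ be integers, let $\theta$ be balanced, and set*
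$$K_0=c_1k\log(r/k),\qquad K=\lceil k(r/k)^{1/50}\rceil.$$
*Then $400K_0\le r$ and $K\le r$. With probability at least $1-e^{-k}$, all $y\in L$ satisfy:*

*(a) if $\mu(y)\ge K_0$, then $N(BCy)\ge\alpha\min(\mu(y),r)$;*

*(b) $\|BCy\|_p^p\ge\frac{\alpha}{200}\log(r/k)\sum_{i>K}(y_i^*)^p$.*

**Lewis Weights and Upper Tails.** By Lewis's theorem [11], $L$ has a basis matrix $U$ whose rows $u_i$ satisfy $\sum_{u_i\ne0}\|u_i\|_2^{p-2}u_iu_i^T=I_d$. Put $w_i=\|u_i\|_2^p$. For $y=Ux$, Cauchy–Schwarz gives
$$\|x\|_2^2=\sum_{u_i\neq0}\|u_i\|_2^{p-2}y_i^2\le\|x\|_2^{2-p}\|y\|_p^p.$$
Together with the trace of Lewis's identity, this yields
$$\sum_iw_i=d,\qquad\|x\|_2\le\|y\|_p,\qquad|y_i|^p\le w_i\|y\|_p^p.\tag{2}$$

**Lemma 2 (Upper Tail Inequalities).** *Let $T>0$. Each of the following holds for all $y\in L$ with $\|y\|_p\le1$, except with the stated probability.*

*(a) All $i$ satisfy $\gamma_iw_i\le T$, except with probability $d/T$.*

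*(b) For $I=\{i:\gamma_i>F,\ \gamma_iw_i\le T/r\}$ we have $\|BCy_I\|_p^p\le T$, except with probability $\frac{2p}{2-p}\cdot\frac dT$.*

*(c) For fixed $0<\tau\le T$ and $\lambda>0$ we have $\sum_{i:\,\tau<\gamma_iw_i\le T}\gamma_i|y_i|^p\le\log(T/\tau)+\lambda$, except with probability $64dT/\lambda^2$.*

*(d) If $p=1$, then $\|BCy\|_1\le2F+2\log r+3T$, except with probability $67d/T$.*

Both lemmas are proved in Appendix A.

## 3 Main Technical Result: Two Sparse Cauchy Transforms

In this section $p=1$. Lemma 1(b) already protects the mass of a vector outside its $K$ largest coordinates. The two constructions, SCT1 and SCT2, protect the largest coordinates in different ways.

### 3.1 SCT1 Construction: via an Expander

Let $k=d+\lceil1/\delta\rceil$, $r\ge c_0k$, and $F=\log(r/k)$. Define
$$\Pi=\begin{bmatrix}E\\[2pt] \frac{900}{\alpha F}\,BC\end{bmatrix}\in\mathbb R^{4r\times n},$$
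where the following three matrices are independent:

- $B\sim\mathcal B(\theta,1)$, with $\theta=(1/r,\dots,1/r)$;
- $C$ is the floored Cauchy matrix with floor $F$;
- $E$ has three blocks of $r$ rows, and each column has a single 1 in each block, at independent uniform positions.

The idea is that $BC$ can lose mass only on a set of $O(K_0)$ coordinates, and one such set serves for the whole subspace. That set does not depend on $E$, so $E$ is likely to be an expander on it.

**Theorem 1 (Sparse Cauchy Transform, SCT1).** *The matrix $\Pi$ has four nonzeros per column and the following properties.*

*(i) For each fixed $A\in\mathbb R^{n\times d}$, with probability at least $1-\delta$, we have $\|\Pi Ax\|_1\ge\|Ax\|_1$ for all $x$.*

*(ii) For each fixed subspace $L'$ of any dimension $j\ge1$ and each $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
$$\|\Pi y\|_1\le O\!\left(\frac{j/\delta'+\log r}{\log(r/k)}\right)\|y\|_1\qquad\text{for all }y\in L'.$$

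The proof is in Appendix B. Taking $L'=L$, $r=O(d)$ and constant failure probabilities gives (1) with $\kappa=O(d)$.

**Remark.** Beretta et al. [2] used a related plan in $\ell_2$. One part of their sketch confines the troublesome vectors to a common small support, and an independent part handles that support. They find the support by Gaussian truncation and minimax duality. We adapt the exhaustion argument behind Nikishin's factorization theorem [16]. The connection between expansion and $\ell_1$ norm preservation is due to Berinde et al. [3].

For very small $\delta$, repetition is more economical than increasing $k$.

**Corollary 1.** *For every $\delta\in(0,1/2]$ there is an oblivious $\ell_1$ subspace embedding with failure probability $\delta$, $O(d\log\frac1\delta)$ rows, $O(\log\frac1\delta)$ nonzeros per column, and distortion $O(d/\delta)$.*

For comparison, Theorem 2 of [5] has $O(d\log\frac d\delta)$ rows, time $O(nd\log\frac d\delta)$, and distortion $O(\frac d\delta(d+\log\frac n\delta)^{1+\eta}\log d)$.

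### 3.2 SCT2 Construction: via Random Merging

Let $c$ be a large absolute constant, let $k=\lceil cd/\delta\rceil$, and let $ck\le r\le k^3$. For a suitable absolute constant $c'$, define
$$\Pi=\frac{c'}{\log(r/k)}\,BC\in\mathbb R^{r\times n},$$
where:

- $\theta$ is a uniformly random point of the probability simplex in $\mathbb R^r$;
- $B\sim\mathcal B(\theta,s)$, with $s\in\{1,2\}$;
- $C$ is the floored Cauchy matrix with floor $F=k^{4/5}$.

This high floor costs nothing in the distortion, because the Cauchy variables already account for a stretch of order $k$ in our bound. In return, we need only a weak Euclidean lower bound for $B$. The random choice of $\theta$ lets us prove that bound by building $B$ through successive merges of rows.

**Theorem 2 (Sparse Cauchy Transform, SCT2).** *Suppose that $s=2$, or that $s=1$ and $r\ge2dk$. Then $\Pi$ has at most $s$ nonzeros per column, and for each fixed $A$ it satisfies (1) with $p=1$ and*
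$$\kappa=O\!\left(\frac{d}{\delta\log(r/k)}\right),$$
*with probability at least $1-\delta$.*

The proof is in Appendix C. The smallest admissible values of $r$ give the last two lines of the table. A row index can be drawn from $\theta$ in constant time after $O(r)$ preprocessing, by the alias method.

**Remark.** Two ideas here come from Wang and Woodruff [20]: treating concentrated vectors through their $\ell_2$ norm, and gaining a logarithm from extra rows. Their two-nonzero construction uses a separate $\ell_2$ embedding, whereas here the same nonzeros serve both purposes. Cheung, Kwok and Lau [4] showed that two nonzeros per column and $O(d)$ rows suffice to preserve rank.

**Remark.** Because of its floor, SCT2 stretches even a coordinate vector by a power of $d$. It therefore lacks property (ii) of Theorem 1.

## 4 Algorithmic Applications in $\ell_1$

### 4.1 A Well-conditioned Basis

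Suppose $\Pi$ has $r$ rows and satisfies (1) with $p=1$, and let $\Pi A=QR$ be a QR factorization. Theorem 3 of [5] states that $U=AR^{-1}$ is $(d\sqrt r,\kappa)$-*conditioned*. This means that $\sum_{i,j}|U_{ij}|\le d\sqrt r$ and $\|x\|_\infty\le\kappa\|Ux\|_1$ for all $x$. Either of our constructions gives the following.

**Corollary 2.** *For $A$ of full column rank, one pass and $O(\mathrm{nnz}(A)+d^3)$ time suffice to find $R$ such that $AR^{-1}$ is $(O(d^{3/2}),O(d))$-conditioned with probability $0.99$.*

The product of the two parameters is $O(d^{5/2})$, compared with $O(d^{7/2+\eta})$ for the FCT.

### 4.2 $\ell_1$ Regression in the Sketch

**Corollary 3.** *Apply SCT1 to $[A\ \ b]$ with $\delta=1/200$, and let $\hat x$ minimize $\|\Pi(Ax-b)\|_1$. With probability at least $0.99$,*
$$\|A\hat x-b\|_1\le O\!\left(\frac{\log r}{\log(r/k)}\right)\min_x\|Ax-b\|_1.$$

*Proof.* Let $x^*$ be optimal for the original problem. By Theorem 1(i),
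$$\|A\hat x-b\|_1\le\|\Pi(A\hat x-b)\|_1\le\|\Pi(Ax^*-b)\|_1.$$
Apply Theorem 1(ii), with $\delta'=1/200$, to a line containing $Ax^*-b$. ∎

Thus $O(d)$ rows give a factor $O(\log d)$, and $O(d^{1+\eta})$ rows give a factor $O(1/\eta)$. In both cases an update to the input touches four entries of the sketch. A constant factor with $\tilde O(d^{1+\eta})$ rows was obtained earlier by Munteanu, Omlor and Woodruff [14].

## 5 Extensions to $\ell_p$, for $1<p<2$

For $1<p<2$, Woodruff and Yasuda [21] obtained $O(d\log d)$ rows and distortion $O((d\log d\log\log d)^{1/p})$, repairing a gap in earlier analyses. SCT2 extends to this range with the same $B$ and the same floor.

**Theorem 3 (Sparse $\ell_p$ Transform).** *Fix $1<p<2$. Choose $k,r,s,B,F$ as in Theorem 2, with $c$ now depending on $p$, and let $C_{ii}=\max(F,\gamma_i)^{1/p}$. For each fixed $A$, with probability at least $1-\delta$, the matrix $\Pi=(c'/\log(r/k))^{1/p}BC$ satisfies (1) with*
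$$\kappa^p=O_p\!\left(\frac d{\delta\log(r/k)}\right).$$

For constant $\delta$, two nonzeros per column give $O(d)$ rows and distortion $O(d^{1/p})$. One nonzero gives $O(d^2)$ rows and distortion $O((d/\log d)^{1/p})$. The proof is in Appendix D.

## 6 Conclusion

Two nonzeros per column suffice for an oblivious $\ell_1$ embedding of linear dimension and linear distortion. Four suffice for the stronger guarantee used in regression, and we do not know whether three would do. We also leave open whether the random weights in SCT2 can be replaced by equal weights. The constants in our proofs are large, and we have not evaluated the transforms numerically.

## Appendix A. Proofs of Technical Lemmas

### A.1 Proof of Lemma 1 (Counting Lemma)

Counting large rows through VC theory is the small-ball approach of Koltchinskii and Mendelson [9]. Our rows are dependent, so we modify the double-sampling argument of [19]: one part of the sketch serves as the second sample for another part. We choose $c_1$ large first, and then $c_0$ large in terms of $c_1$. In particular this gives $400K_0\le r$ and $K\le r$.

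**Part (a).** Fix an integer $m$ with $K_0/12\le m\le r/500$. We bound the probability that
$$\text{some }y\in L\text{ has }\mu(y)\ge6m\text{ and }N(BCy)<m/48.\tag{3}$$
Give each row one of three colors, uniformly and independently of everything else. Let $N_g(y)$ count the rows $b$ of color $g$ with $|(BCy)_b|\ge1$. Let $\mathcal E$ be the event that some $y\in L$ and some color $g$ satisfy $N(BCy)\ge m/8$ and $N_g(y)<m/48$.

Condition on $B$ and $C$. The set $\{b:|(BCy)_b|\ge1\}$ is determined by which of $2r$ fixed points of $\mathbb R^d$ lie in a halfspace depending on $y$. Halfspaces have VC dimension $d+1\le k$. By Sauer's lemma, at most $(2er/k)^k$ such sets occur. A Chernoff bound for the colors gives
$$\Pr[\mathcal E]\le3(2er/k)^ke^{-m/192}.$$

Call a column *$g$-free* if none of its slots lands in a row of color $g$. Let $\mathcal G_g$ be the event that both of the following hold:

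- the rows of color $g$ have total $\theta$-weight at most $1/2$;
- some $y\in L$ has $N_g(y)<m/48$, while the $g$-free columns contribute at least $2m$ to $\mu(y)$.

Every column is $g$-free for some $g$, since $s\le2$. So (3) implies some $\mathcal G_g$, unless a color has weight above $1/2$. By Hoeffding's inequality and balance, the latter has probability at most $3e^{-r/216}$.

Now reveal the colors, the slots landing in color $g$ together with their rows and signs, and the $\gamma_i$ of the columns owning those slots. These data determine $\mathcal G_g$. Suppose it holds, and fix a witness $y$.

Conditionally, the $\gamma_i$ of the $g$-free columns keep their original law, and so do all signs in rows of the other colors. The slots of the $g$-free columns are independent, with a law $\theta'$ satisfying $\sum_b\theta_b'^2\le48/r$. As $m$ is large, each of the following steps succeeds with conditional probability at least $0.9$.

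1. At least $m$ of the $g$-free columns have $|(Cy)_i|\ge1$. Their number is a sum of independent indicators with mean at least $2m$.
2. The first slots of the first $m$ such columns occupy at least $m/2$ rows. The expected number of colliding pairs is at most $24m^2/r\le m/20$, so Markov's inequality applies.
3. At least $m/8$ of these rows have $|(BCy)_b|\ge1$. To see this, condition also on all slot positions and on $C$. Each such row contains a term of magnitude at least 1 with a random sign. So the rows succeed independently, each with probability at least $1/2$.

If all three steps succeed, $\mathcal E$ occurs. Hence $\Pr[\mathcal G_g]\le2\Pr[\mathcal E]$. The probability that (3) holds for some admissible $m$ is therefore at most
$$3e^{-r/216}+18(2er/k)^k\sum_{m\ge K_0/12}e^{-m/192}\le e^{-k}.$$
Outside this event, given $y$ with $\mu(y)\ge K_0$, take $m=\lfloor\min(\mu(y)/6,\,r/500)\rfloor$. This $m$ is admissible and is at least $\min(\mu(y),r)/1000$. Part (a) follows with $\alpha=1/48000$.

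**Part (b).** We deduce this from (a). Let $\tau=\sum_{i>K}(y_i^*)^p$, and assume $\tau>0$. For $u\ge\tau/K$,
$$\sum_i\min(|y_i|^p,u)\ge\tau.$$
Indeed, either the $K$ largest terms all equal $u$, or none of the remaining terms is truncated. The lower tail bound for $\gamma_i$ now gives $\mu(y/u^{1/p})\ge\tau/(2u)$. For $\tau/K\le u\le\tau/(2K_0)$, the quantity $\tau/(2u)$ lies in $[K_0,r]$. Thus
$$\|BCy\|_p^p=\int_0^\infty N(BCy/u^{1/p})\,du\ge\frac{\alpha\tau}2\log\frac K{2K_0}.$$
For large $c_0$ we have $K/(2K_0)\ge(r/k)^{1/100}$, which proves (b). ∎

### A.2 Proof of Lemma 2 (Upper Tail Inequalities)

Coordinates with $w_i=0$ vanish on $L$ and can be ignored. The density of $\gamma_iw_i$ is at most $w_i/x^2$. A union bound gives (a).

For (b), let $U_I$ be the Lewis basis with the rows outside $I$ set to zero. The signs in $B$ are independent, so
$$\mathbb E\|BCU_I\|_F^2\le2\sum_i\int_0^{T/r}x^{2/p}\frac{w_i}{x^2}\,dx=\frac{2p}{2-p}\,d\,(T/r)^{2/p-1}.$$
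By Hölder's inequality and (2), $\|BCy_I\|_p^2\le r^{2/p-1}\|BCU_I\|_F^2$. Markov's inequality gives (b).

For (c) we combine Lewis weights with symmetrization and contraction, as is done for row sampling in [6, 10]. Put $g_i=\gamma_i\mathbf 1[\tau<\gamma_iw_i\le T]$. Then $\mathbb Eg_i\le\log(T/\tau)$ and $\mathbb E(g_iw_i)^2\le w_iT$. Let
$$Z=\sup_y\Big|\sum_i(g_i-\mathbb Eg_i)|y_i|^p\Big|,$$
where $y$ ranges over the unit ball of $L$. On $|t|\le w_i^{1/p}$, the map $t\mapsto|t|^p$ vanishes at zero and has Lipschitz constant at most $2w_i^{1-1/p}$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality [10, Lemma 6.3 and Theorem 4.12] each cost a factor 2 in the $L_2$ norm. Hence, using (2),
$$\mathbb EZ^2\le64\,\mathbb E\sup_y\Big|\sum_i\sigma_ig_iw_i^{1-1/p}y_i\Big|^2\le64\,\mathbb E\Big\|\sum_i\sigma_ig_iw_i^{1-1/p}u_i\Big\|_2^2\le64dT.$$
Markov's inequality gives (c).

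For (d), we use $\|Bv\|_1\le2\|v\|_1$. The coordinates with $\gamma_i\le F$ contribute at most $2F$. Those in $I$ contribute at most $T$, by (b). The rest contribute at most $2(\log r+T)$, by (a) and by (c) with $\tau=T/r$ and $\lambda=T$. The failure probabilities sum to $67d/T$. ∎

## Appendix B. Proof of Theorem 1 (SCT1)

**Preliminaries.** The first lemma is deterministic. It turns a statement about vectors with many large coordinates into a statement about all vectors.

**Lemma 3 (Exceptional Set).** *Let $S:L\to\mathbb R^r$ be linear and let $0<4K_0\le r$. Suppose that $N(Sy)\ge\alpha\min(N(y),r)$ whenever $y\in L$ and $N(y)\ge K_0$. Then there is $H\subseteq[n]$ with $|H|<4K_0$ such that*
$$\sum_{i\le r}(y_{H^c})_i^*\le\frac{24}\alpha\|Sy\|_1\qquad\text{for all }y\in L.$$

*Proof.* Put $\Psi(z)=\sum_b\min(z_b^2,1)$, so that $\Psi\ge N$. Call a pair $(y,J)$ *hidden* if $y\in L$, $1\le|J|\le r$, $|y_i|\ge1$ on $J$, and $\Psi(Sy)<\alpha|J|/12$. Choose hidden pairs $(y^1,J_1),(y^2,J_2),\dots$ with disjoint sets $J_t$. Stop when no further pair exists, or when $m=\sum_t|J_t|$ reaches $4K_0$.

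Suppose that $m$ reaches $4K_0$. Then $m\le2r$. Let $y=\sum_t\sigma_ty^t$ with independent random signs. Each $i\in\bigcup_tJ_t$ has $|y_i|\ge1$ with probability at least $1/2$. The number of such $i$ is at most $m$ and has mean at least $m/2$, so it is at least $m/4$ with probability at least $1/3$. The hypothesis then gives $\mathbb E\Psi(Sy)\ge\alpha m/12$. On the other hand,
$$\mathbb E\Psi(Sy)\le\sum_b\min\Big(\sum_t(Sy^t)_b^2,\,1\Big)\le\sum_t\Psi(Sy^t)<\alpha m/12,$$
which is a contradiction.

So $H=\bigcup_tJ_t$ has size less than $4K_0$, and no hidden pair avoids it. This means that
$$\min(N(y_{H^c}),r)\le\frac{12}\alpha\Psi(Sy)\qquad\text{for all }y\in L.$$
Apply this to $y/u$ and integrate over $u>0$. The left side integrates to $\sum_{i\le r}(y_{H^c})_i^*$. On the right side, $\int_0^\infty\min(z^2/u^2,1)\,du=2|z|$. ∎

**Lemma 4 (Expansion).** *Fix $H\subseteq[n]$ with $|H|\le r/100$. With probability at least $1-1/r$, every $v$ supported on $H$ satisfies $\|Ev\|_1\ge\|v\|_1$.*

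*Proof.* Take $j$ columns of $H$ and reveal their $3j$ ones in turn. Each lands in a previously used row with probability at most $j/r$. Meeting fewer than $2j$ rows requires at least $j+1$ such repeats. The probability that this happens for some subset of $H$ is at most
$$\sum_{j\ge1}\binom{|H|}j8^j(j/r)^{j+1}\le\frac1r\sum_{j\ge1}j\,(8e|H|/r)^j\le\frac1r.$$
Otherwise, Hall's theorem assigns to each $i\in H$ two of its three rows, with no row assigned twice. In each assigned row $b$, bound $|(Ev)_b|$ below by the magnitude of its owner's entry minus the magnitudes of the other entries. In the sum of these bounds, each $|v_i|$ is added twice and subtracted at most once. ∎

**Main Proof.** Condition on $B$ and $C$ satisfying Lemma 1, and put $S=BC/F$. Since $C_{ii}\ge F$, we have $\mu(y/F)\ge N(y)$. Lemma 1(a) therefore supplies the hypothesis of Lemma 3.

Let $H$ be the resulting set. For $y\in L$, the coordinates of $y_{H^c}$ beyond its $r$ largest have total magnitude at most $\sum_{i>K}y_i^*$. By Lemma 3 and Lemma 1(b),
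$$\|y_{H^c}\|_1\le\frac{24+200}\alpha\|Sy\|_1.$$
The set $H$ is independent of $E$, and $|H|<4K_0\le r/100$. On the event of Lemma 4,
$$\|y_H\|_1\le\|Ey_H\|_1\le\|Ey\|_1+3\|y_{H^c}\|_1.$$
Therefore $\|y\|_1\le\|Ey\|_1+(896/\alpha)\|Sy\|_1\le\|\Pi y\|_1$ on $L$. The failure probability is at most $e^{-k}+1/r\le\delta$. This proves (i).

For (ii), apply Lemma 2(d) to $L'$ with $T=67j/\delta'$. With probability at least $1-\delta'$, the stretch on $L'$ is at most
$$3+\frac{900}{\alpha F}(2F+2\log r+3T).$$
This has the claimed order, because $F=\log(r/k)\le\log r$. ∎

**Proof of Corollary 1.** Take $t=O(\log\frac1\delta)$ independent copies of SCT1, each with failure parameter $1/10$ and $r=O(d)$. Stack them and multiply by $2/t$. By Hoeffding's inequality, with probability at least $1-\delta/2$ at least half of the copies satisfy (i). In that case the stack shrinks no vector of $L$.

Let $X_i$ be the largest stretch of copy $i$ on $L$. By (ii), there is an absolute constant $a$ such that $\Pr[X_i>T]\le ad/T$ for all $T>0$. Set $T=4atd/\delta$. Some $X_i$ exceeds $T$ with probability at most $\delta/4$.

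Each $\min(X_i,T)$ has mean at most $ad(1+\log(4t/\delta))=O(d/\delta)$ and second moment at most $2adT$. By Chebyshev's inequality, their average exceeds its mean by $6ad/\delta$ with probability at most $\delta/4$. The stretch of the stack is at most twice the average of the $X_i$. ∎

## Appendix C. Proof of Theorem 2 (SCT2)

**Preliminaries.** We need the following Euclidean estimate.

**Lemma 5.** *There is an absolute constant $c_2$ with the following property. Let $\theta$ be uniform on the simplex and $B\sim\mathcal B(\theta,s)$. Suppose that $s=2$ and $r\ge c_2k$, or that $s=1$ and $r\ge2dk$. For each fixed $d$-dimensional subspace, with probability at least $1-8d/k$, all its vectors satisfy $\|By\|_2\ge k^{-1/4}\|y\|_2$.*

For $s=2$ we merge random pairs of rows, as in Kingman's coalescent [8]. We follow a potential through the resulting low-rank updates, in the spirit of Batson, Spielman and Srivastava [1].

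Let $W$ be a matrix with $d$ columns and rows $z_a^T$. Call it *regular* if it has rank $d$ after deleting any one row. For regular $W$, define $M=W^TW$, $P=WM^{-1}W^T$, and
$$\ell_a=P_{aa},\qquad q_a=1-\ell_a,\qquad t_a=\frac{\ell_a}{q_a}=z_a^T(M-z_az_a^T)^{-1}z_a,\qquad\psi_a=\frac{\ell_a}{q_a^2}.$$
The potential is
$$\Phi=\Phi(W)=d+\|M^{-1}\|_F^2+\sum_at_a^2,$$
with $\Phi=\infty$ if $W$ is not regular. Note that $1/q_a=1+t_a$, $\psi_a=t_a+t_a^2$, and $t_a\le\ell_a+t_a^2$. Since $P$ is an orthogonal projection of rank $d$,
$$\sum_{i\ne a}P_{ai}^2=\ell_aq_a,\qquad\sum_at_a\le\Phi,\qquad\sum_a\psi_a\le2\Phi.\tag{4}$$
To *merge* an ordered pair $(i,j)$ of distinct rows is to replace them by the single row $z_i+\varepsilon z_j$, where $\varepsilon$ is a random sign. Write $W'$ for the result.

**Lemma 6 (One Merge).** *For regular $W$, there is a set of "good" ordered pairs, omitting at most $600\Phi$ pairs, such that*
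$$\sum_{(i,j)\text{ good}}\big(\mathbb E_\varepsilon\Phi(W')-\Phi(W)\big)\le c_3\Phi^2,$$
*where $c_3$ is an absolute constant.*

*Proof.* **Step 1: the good pairs.** For $i\ne a$ put $\pi_{ai}=P_{ai}^2/q_a$. By (4), $\sum_{i\ne a}\pi_{ai}\le1$. Call $(i,j)$ good if
$$P_{ij}^2+\sum_{a\notin\{i,j\}}\pi_{ai}\pi_{aj}\le\frac{\min(q_i,q_j)^2}{100}.\tag{5}$$
Since $\min(q_i,q_j)^{-2}\le q_i^{-2}+q_j^{-2}$, the number of other pairs is at most
$$200\sum_{i\ne j}q_j^{-2}\Big(P_{ij}^2+\sum_{a\notin\{i,j\}}\pi_{ai}\pi_{aj}\Big)\le200\Big(\sum_jt_j+\sum_{a\ne j}\frac{P_{aj}^2}{q_aq_j^2}\Big).$$
We have $q_a^{-1}q_j^{-2}\le\frac13q_a^{-3}+\frac23q_j^{-3}$. By the symmetry of $P$ and (4), the last sum is at most $\sum_j\psi_j$. So at most $600\Phi$ pairs are omitted.

**Step 2: a rank-two update.** Let $G$ be $M$, or $M-z_az_a^T$ for some $a\notin\{i,j\}$. The merge changes it to $G'=G+\varepsilon(z_iz_j^T+z_jz_i^T)$. Put
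$$\hat\ell_i=z_i^TG^{-1}z_i\le1,\qquad g=z_i^TG^{-1}z_j,\qquad\Delta=\frac{\det G'}{\det G}=(1+\varepsilon g)^2-\hat\ell_i\hat\ell_j.$$
Then
$$\Delta\ge1-\min(\hat\ell_i,\hat\ell_j)-2|g|.\tag{6}$$
Suppose $\Delta>0$. For any $x$, with $\beta_i=z_i^TG^{-1}x$, the Woodbury identity gives
$$x^TG'^{-1}x=x^TG^{-1}x+\frac{\hat\ell_j\beta_i^2+\hat\ell_i\beta_j^2-2(g+\varepsilon)\beta_i\beta_j}\Delta.$$
Now $g+\varepsilon-\varepsilon\Delta=-g+\varepsilon(\hat\ell_i\hat\ell_j-g^2)$. This has magnitude at most $2(\hat\ell_i\hat\ell_j)^{1/2}$, because $g^2\le\hat\ell_i\hat\ell_j\le1$. By the AM–GM inequality,
$$x^TG'^{-1}x\le x^TG^{-1}x-2\varepsilon\beta_i\beta_j+\frac3\Delta\big(\hat\ell_j\beta_i^2+\hat\ell_i\beta_j^2\big).\tag{7}$$

**Step 3: the surviving terms of $\Phi$.** We treat two cases together:

- $G=M$, with $Y=M^{-1}$ and $v_i=M^{-1}z_i$;
- $G=M-z_az_a^T$, with the $1\times1$ matrix $Y=t_a$ and scalars $v_i=z_i^TG^{-1}z_a=P_{ai}/q_a$. Here all indices avoid $a$.

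In both cases $Y=\sum_iv_iv_i^T$. Let $Y'$ be its value after the merge, and put $\omega_i=6\hat\ell_i+12t_i$. We claim that for a good pair, $\Delta>0$ and
$$0\preceq Y'\preceq Y+R-\varepsilon Q,\tag{8}$$
where $R=\omega_jv_iv_i^T+\omega_iv_jv_j^T$ and $Q=v_iv_j^T+v_jv_i^T$.

In the first case, (5) and (6) give $\Delta\ge0.8\max(q_i,q_j)$. So $3\hat\ell_j/\Delta\le4t_j$, and likewise for $i$. Then (7) gives (8).

In the second case, the Sherman–Morrison formula gives $\hat\ell_i=\ell_i+\pi_{ai}$ and $g=P_{ij}+P_{ai}P_{aj}/q_a$. By symmetry assume $\pi_{aj}\le\pi_{ai}$, that is, $v_j^2\le v_i^2$. By (5), $\pi_{aj}\le q_j/10$ and $|g|\le q_j/5$. So (6) gives $\Delta\ge q_j/2$, and hence $3/\Delta\le6(1+t_j)$. It follows that
$$\frac3\Delta(\hat\ell_jv_i^2+\hat\ell_iv_j^2)\le6(\hat\ell_jv_i^2+\hat\ell_iv_j^2)+12t_jv_i^2.$$
Now (7) with $x=z_a$ gives (8).

The Frobenius norm is monotone on positive semidefinite matrices. So (8) implies
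$$\mathbb E_\varepsilon\|Y'\|_F^2-\|Y\|_F^2\le2\,\mathrm{tr}(YR)+\|R\|_F^2+\|Q\|_F^2.$$
The right side is nonnegative, so we may sum it over all pairs. We use
$$\sum_iv_i^TYv_i=\|Y\|_F^2,\qquad\sum_i\|v_i\|_2^4\le\|Y\|_F^2,\qquad(\mathrm{tr}\,Y)^2\le d\|Y\|_F^2.$$
The sum is then at most $4(\sum_i\omega_i+\sum_i\omega_i^2+d)\|Y\|_F^2$. This is $O(\Phi)\|Y\|_F^2$, by (4) and $\sum_i\hat\ell_i=d$. Adding over $Y=M^{-1}$ and all $Y=t_a$ gives $O(\Phi^2)$.

**Step 4: the new row.** Now put $g=P_{ij}$ and $\rho=g^2/(q_iq_j)$. For a good pair $\rho\le1/100$, so $M-z_iz_i^T-z_jz_j^T$ is invertible. With Step 3, this shows that $W'$ is regular. By the Woodbury identity, the $t$-value of the new row is
$$t'=\frac{q_i+q_j+2\varepsilon g}{q_iq_j-g^2}-2.$$
Since $2|g|\le(q_i+q_j)/10$, we obtain
$$0\le t'\le t_i+t_j+\zeta+\frac{2\varepsilon g}{q_iq_j},\qquad\text{where }\zeta=2\rho\,(q_i^{-1}+q_j^{-1}).$$
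We have $g^2\le\ell_i\ell_j$, $t_it_j\le\psi_i\psi_j$, and $2t_i+2t_j+\zeta\le3(q_i^{-1}+q_j^{-1})$. Squaring and averaging over $\varepsilon$ therefore gives
$$\mathbb E_\varepsilon t'^2-t_i^2-t_j^2\le6\psi_i\psi_j+12\rho\,(q_i^{-2}+q_j^{-2}).$$
Finally, $g^2\le\ell_iq_i$ by (4), so
$$\rho q_i^{-2}=g^2(1+t_j)q_i^{-3}\le P_{ij}^2q_i^{-3}+\psi_it_j.$$
By (4), all these terms sum over pairs to $O(\Phi^2)$. Steps 3 and 4 account for the whole change in $\Phi$. ∎

*Proof of Lemma 5.* We may assume $k>8d$. Let $U$ be an orthonormal basis of the subspace, with rows $u_i$. When there are $m$ rows, two given slots collide with probability $\mathbb E\sum_b\theta_b^2=2/(m+1)$.

For $s=1$, the usual second-moment calculation (see [13]) gives
$$\mathbb E\|U^TB^TBU-I\|_F^2=\frac2{r+1}\sum_{i\ne j}\big(\|u_i\|_2^2\|u_j\|_2^2+\langle u_i,u_j\rangle^2\big)\le\frac{4d^2}r.$$
So $U^TB^TBU\succeq I/2\succeq k^{-1/2}I$, except with probability $16d^2/r\le8d/k$.

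For $s=2$, let $B_m$ denote the construction with $m$ rows. Merge a uniformly random ordered pair of rows of $B_m$, and permute the resulting rows at random. We claim that the result has the law of $B_{m-1}$.

With the merged weight listed first, the new weight vector is Dirichlet$(2,1,\dots,1)$, whose density is proportional to the first coordinate. After the permutation, the density is proportional to the sum of the coordinates, and so is constant. Given the weights, the pair and the permutation, the slots are still placed independently, and their signs are still independent and uniform. This proves the claim.

Let $\bar\Phi=\min(\Phi,k)$. For a random merge of any matrix $W$ with $m$ rows,
$$\mathbb E\bar\Phi(W')\le\bar\Phi(W)\Big(1+\frac{(c_3+600)k}{m(m-1)}\Big).$$
This is trivial if $\Phi(W)\ge k$. Otherwise it follows from Lemma 6, charging $k$ for each pair that is not good. Iterating from $m$ rows down to $r$ gives
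$$\mathbb E\bar\Phi(B_rU)\le e^{(c_3+600)k/r}\,\mathbb E\bar\Phi(B_mU).$$

As $m\to\infty$, all $2n$ slots land in distinct rows with probability tending to 1. In that case $M=2I$ and every $\ell_a\le1/2$, so $\Phi\le d+d/4+2d\le4d$. With $c_2=2(c_3+600)$ we obtain $\mathbb E\bar\Phi(B_rU)\le8d$.

By Markov's inequality, $\Phi(B_rU)<k$ except with probability $8d/k$. In that case $\lambda_{\min}(M)^{-2}<k$, as required. ∎

**Main Proof.** We first check that $\theta$ is balanced with high probability. Write $\theta_b=X_b/\sum_aX_a$ with independent standard exponentials $X_b$. By Chebyshev's inequality and a union bound, the inequalities
$$\sum_bX_b\ge r/2,\qquad\sum_bX_b^2\le3r,\qquad\max_bX_b\le2\log r$$
all hold except with probability $25/r$. Together they imply balance.

We prove the lower bound for every $1\le p<2$. Apply Lemma 1 to $L$. Apply Lemma 5 to the subspace $CL$, which is independent of $B$. Let $y\in L$ have $\|y\|_p=1$.

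If $\sum_{i>K}(y_i^*)^p\ge1/2$, then Lemma 1(b) gives $\|BCy\|_p^p=\Omega(\log(r/k))$. Otherwise, Hölder's inequality on the $K$ largest coordinates gives $\|y\|_2^p\ge\frac12K^{p/2-1}$. Since $r\le k^3$, we have $K\le2k^{1.04}$. Hence
$$\|BCy\|_p^p\ge\|BCy\|_2^p\ge k^{-p/4}F\|y\|_2^p\ge\tfrac14k^{0.27p-0.24}\ge\tfrac14k^{0.03}.$$
This is also $\Omega(\log(r/k))$, because $\log(r/k)\le2\log k$. So for a suitable absolute constant $c'$, the matrix $\Pi$ shrinks no vector of $L$.

For the upper bound with $p=1$, Lemma 2(d) with $T=k$ gives $\|BCy\|_1=O(k)\|y\|_1$ on $L$. The failure probabilities sum to $O(d/k)$, which is at most $\delta$ when $c$ is large. ∎

## Appendix D. Proof of Theorem 3 (Sparse $\ell_p$ Transform)

The lower bound was proved in Appendix C. Fix a balanced $\theta$. It remains to show that, except with probability $O_p(d/k)$, all $y\in L$ with $\|y\|_p\le1$ satisfy $\|BCy\|_p^p=O(k)$.

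**Preliminaries.** If no row receives more than $m$ slots from a set $J$ of columns, Hölder's inequality gives
$$\|Bv_J\|_p^p\le2m^{p-1}\|v_J\|_p^p.\tag{9}$$
Next, fix $x\in[0,1]^n$ with $\sum_ix_i\le r$. The *$x$-load* of row $b$ is $\sum_{(i,j):h(i,j)=b}x_i$. Its mean is at most $8\log r$, so its exponential has mean at most $r^{8(e-1)}\le r^{14}$. Hence, except with probability $1/r$,
$$\text{every row has }x\text{-load at most }16\log r.\tag{10}$$
Finally, we use the following bound of Tropp [18, Theorem 1.5]. For fixed $r\times d$ matrices $Z_t$ and independent random signs $\sigma_t$,
$$\Pr\Big[\Big\|\sum_t\sigma_tZ_t\Big\|_2\ge u\Big]\le(r+d)e^{-u^2/(2V)},\tag{11}$$
where $V=\max(\|\sum_tZ_tZ_t^T\|_2,\|\sum_tZ_t^TZ_t\|_2)$.

**Main Proof.** By Lemma 2(a), we may assume $\gamma_iw_i\le k$ for all $i$. We split the coordinates into five sets, all independent of $B$. By the triangle inequality, it suffices to prove $\|BCy_J\|_p^p=O(k)$ for each set $J$. Put
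$$w_0=k^{2-2/p}/r,\qquad\nu=3-p-2/p\le3-2\sqrt2<0.18.$$

1. *The set where $\gamma_i>F$ and $\gamma_iw_i\le k/r$.* Apply Lemma 2(b) with $T=k$.

2. *The set where $\gamma_i>F$ and $k/r<\gamma_iw_i\le k^{0.8}$.* Its expected size is at most $dr/k$, so its size is at most $r$ except with probability $d/k$. By (10), each row receives at most $16\log r$ of its slots. Lemma 2(c) with $T=k^{0.8}$ and $\lambda=k^{0.9}$ gives $\|Cy_J\|_p^p=O(k^{0.9})$. By (9), the contribution is $O(k^{0.9}\log r)=O(k)$.

3. *The set where $\gamma_i>F$ and $k^{0.8}<\gamma_iw_i\le k$.* The expected number of pairs of distinct columns in it is at most $d^2/k^{1.6}$. Each pair shares a row with probability at most $48/r$. So, except with probability $O(d/k)$, we may take $m=2$ in (9). Lemma 2(c) with $T=\lambda=k$ then gives a contribution of $O(k)$.

4. *The set where $\gamma_i\le F$ and $w_i>w_0$.* It has at most $d/w_0\le rk^{2/p-1}$ elements. Apply (10) with $x=k^{1-2/p}\mathbf 1_J$. Each row then receives at most $16k^{2/p-1}\log r$ of its slots. By (9), the contribution is $O(Fk^\nu\log r)=O(k)$.

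5. *The set where $\gamma_i\le F$ and $w_i\le w_0$.* By (2), $\|y_J\|_2^2\le w_0^{2/p-1}$. Let $\tilde U$ be an orthonormal basis of $\{y_J:y\in L\}$, with rows $\tilde u_i$. Apply (10) with $x_i=\|\tilde u_i\|_2^2$. The series $B\tilde U=\sum_{i,j}\varepsilon_{ij}e_{h(i,j)}\tilde u_i^T$ then has $V\le16\log r$. By (11), $\|B\tilde U\|_2\le8\log r$ except with probability $2/r$. Hence
$$\|BCy_J\|_p^p\le F\,(rw_0)^{1-p/2}(8\log r)^p=O(Fk^\nu\log^2r)=O(k).$$

Each exceptional event has probability $O_p(d/k)$. Choosing $c$ large in terms of $p$ makes their total at most $\delta$. ∎
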